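\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\slot}{\textsf{slot}}
\newcommand{\feat}{\textsf{feat}}
\newcommand{\thr}{\textsf{thr}}
\newcommand{\MTES}{\textsc{MTES}}
\newcommand{\MMTES}{\textsc{MmaxTES}}

\begin{document}

\title{On the Optimality of the Witness-Tree Algorithm\\ for Tree Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tree ensembles classify data by a majority vote of decision trees.
The witness-tree algorithm of Komusiewicz, Kunz, Sommer, and Sorge decides in $(4\delta DS)^S\cdot\poly$ time whether a training data set is classified by an ensemble with $S$ cuts.
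Here $D$ is the largest domain size, and differently labeled examples differ in at most $\delta$ features.
For single decision trees, the factors $D^S$ and $S^S$ have each been reduced since.
We show that for ensembles all three factors are necessary at the same time:
under the Strong Exponential Time Hypothesis there is no $(\delta DS)^{(1-\varepsilon)S}\cdot\poly$-time algorithm, whichever polynomial relation between $\delta$, $D$, and $S$ is prescribed.
This holds whether we bound the overall size or the size of each tree.
The Exponential Time Hypothesis already excludes $2^{o(S\log S)}\cdot\poly$ time for binary features and $\delta\le 20$.
Finally, we show for odd $\ell$ and $s$ that replacing $\ell$ trees of size $s$ by one tree takes $\Theta((s+1)^\ell/\sqrt{\ell})$ cuts in the worst case, closing a gap left by the same authors.
\end{abstract}

\section{Introduction}

A tree ensemble, such as a random forest~\cite{Bre01}, lets several decision trees vote on the class of an example.
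Ensembles are usually trained heuristically.
Komusiewicz, Kunz, Sommer, and Sorge~\cite{KKSS} began the study of exact algorithms that find $\ell$ small trees whose vote is correct on all training examples.
They bound either the overall number $S$ of cuts, in \textsc{Minimum Tree Ensemble Size} (\MTES), or the number $s$ of cuts per tree, in \textsc{Minimax Tree Ensemble Size} (\MMTES).
For the second problem we write $S=s\ell$.

Their \emph{witness-tree algorithm} solves both problems in $(4\delta DS)^S\cdot\poly$ time.
It adds one cut at a time and branches on three decisions: one of $\delta$ features, one of $D$ thresholds, and one of about $S$ positions in the ensemble.
The technique has been extended to other models~\cite{OPRS} and underlies a competitive solver for decision trees~\cite{Witty}.

Which of the three decisions really require branching?
The lower bound in~\cite{KKSS} excludes $(\delta DS)^{o(S)}\cdot\poly$ time under the Exponential Time Hypothesis (ETH).
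It uses a reduction of Ordyniak and Szeider~\cite{OS21} with one tree, binary features, and large~$\delta$.
Combined with a result of P\u{a}tra\c{s}cu and Williams~\cite{PW10}, that reduction justifies the factor $\delta^S$ under the Strong Exponential Time Hypothesis (SETH).
It says nothing about the other two factors, and for a single tree each of them can be reduced.
Eiben et al.~\cite{EOPS} obtain $f(\delta,S)\cdot\poly$ time, and Staus et al.~\cite{Witty} obtain $(\delta D\log S)^S\cdot\poly$ time.
The latter point out that their improvement does not carry over to \MTES.
We know of no published lower bound that rules out such an improvement by other means.

Our main result is that, under SETH, all three decisions must be paid for in full.
On instances with $\delta=O(S^a)$ and $D=O(S^b)$, the witness-tree algorithm takes $S^{(1+a+b+o(1))S}\cdot\poly$ time.
We show that the constant $1+a+b$ cannot be lowered for any $a,b\ge0$ (Theorem~\ref{thm:main}).
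Thus a running time of $O(\delta^xD^yS^z)^S\cdot\poly$ requires $x,y,z\ge1$ (Corollary~\ref{cor:main}).
For this, our reduction has to store almost $\log(\delta DS)$ bits of a truth assignment in almost every cut.
It also has to control the shape of all trees, although any two examples may differ in only constantly many features.

The same reduction shows under ETH that a factor $S^{\Omega(S)}$ is needed even for $D=2$, $\delta\le20$, and trees with five cuts (Theorem~\ref{thm:binary}).
This separates ensembles from single trees, where $2^{O(S\log\log S)}\cdot\poly$ time suffices on such data~\cite{Witty}.
Moreover, under SETH the exponent of $D$ cannot be lowered even at the price of an arbitrary dependence on $\delta$ and $S$ (Theorem~\ref{thm:domain}).
For enumerating all optimal ensembles, the lower bound is unconditional (Proposition~\ref{prop:enum}).

Finally, we determine how many cuts an ensemble can save over a single tree.
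Building on Vidal and Schiffer~\cite{VS20}, Komusiewicz et al.\ replace $\ell$ trees of size $s$ by one tree of size $(s+1)^\ell-1$.
Their lower bound has order $s^{(\ell+1)/2}$ for fixed odd $\ell$, and they conjecture that it can be improved.
We improve both bounds, to $\Theta((s+1)^\ell/\sqrt\ell)$ for odd $\ell$ and $s$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and take logarithms to base two.
A \emph{training data set} is a finite set of \emph{examples} in $\mathbb R^d$, each labeled blue or red.
The coordinates are called \emph{features}.
By $D$ we denote the largest number of values taken by a feature, and by $\delta$ the largest number of features in which a blue and a red example differ.

A \emph{decision tree} is an ordered binary tree whose leaves are labeled blue or red.
Each inner node, called a \emph{cut}, has a feature $f$ and a threshold $h$.
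An example $e$ goes right at this cut if $e[f]>h$, and left otherwise.
The tree \emph{votes} for the label of the leaf that $e$ reaches.
Its \emph{size} is its number of cuts.
A \emph{tree ensemble} is a collection of decision trees, and its \emph{overall size} is the sum of their sizes.
It \emph{classifies} a training data set if the majority vote is correct on each example.
The number of trees will always be odd, so there are no ties.

\begin{quote}
\textsc{Minimum Tree Ensemble Size} (\MTES)\\
\emph{Instance:} A training data set and integers $\ell$ and $S$.\\
\emph{Question:} Is the data set classified by an ensemble of exactly $\ell$ trees with overall size at most $S$?
\end{quote}

In \MMTES\ each tree must instead have size at most a given integer $s$.
By $\poly$ we mean a polynomial in the input size.

ETH states that $3$-\textsc{SAT} with $N$ variables has no $2^{o(N)}$-time algorithm.
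SETH states that for each $\eta>0$ there is a $k$ such that $k$-\textsc{SAT} has no $O(2^{(1-\eta)N})$-time algorithm~\cite{IP01,IPZ01}.
We use both in the following standard form.
A \emph{$(k,\chi)$-formula} is a CNF formula with clauses of width at most $k$ whose $N$ variables are colored with $\chi$ colors.
Each color must be used at most $\lceil N/\chi\rceil$ times, and the variables of each clause must have distinct colors.

\begin{lemma}\label{lem:sat}
Under SETH, for each $\eta\in(0,1)$ there are $k\ge3$ and an even $\chi\ge2k$ such that satisfiability of $(k,\chi)$-formulas cannot be decided in $O(2^{(1-\eta)N})$ time.
Under ETH, satisfiability of $(3,10)$-formulas cannot be decided in $2^{o(N)}$ time.
\end{lemma}

\begin{proof}
The Sparsification Lemma~\cite{IPZ01} turns a $k$-CNF formula, in $2^{\eta N/4}\cdot\poly$ time, into a disjunction of at most $2^{\eta N/4}$ $k$-CNF formulas with $O(N)$ clauses each.
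After branching on the $\eta N/4$ most frequent variables, each variable occurs in at most $\Delta$ clauses, where $\Delta$ depends only on $k$ and $\eta$.
The graph that joins variables sharing a clause then has maximum degree less than $\chi\coloneqq2k\Delta$.
Every graph of maximum degree less than $\chi$ has a proper $\chi$-coloring whose class sizes differ by at most one, and such a coloring can be found in polynomial time~\cite{HS70,KKMS10}.
An $O(2^{(1-\eta)N})$-time algorithm for $(k,\chi)$-formulas would thus solve $k$-\textsc{SAT} in $2^{(1-\eta/2)N}\cdot\poly$ time, which SETH excludes for large $k$.

By sparsification and Tovey's linear-size reduction~\cite{Tov84}, ETH excludes $2^{o(N)}$ time for $3$-\textsc{SAT} with at most four occurrences per variable.
Here the graph has maximum degree at most eight, so we may take $\chi=10$.
\end{proof}

\section{Replacing an Ensemble by a Single Tree}

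We begin with the two bounds on size, which are independent of the later sections.
For the upper bound we evaluate the trees in an order known from the sequential testing of $k$-out-of-$n$ systems~\cite{BD81,SB84}.

\begin{theorem}\label{thm:upper}
Let $\ell$ be odd and $s\ge1$.
The majority vote of $\ell$ trees of size at most $s$ is computed by a decision tree of size less than $16(s+1)^\ell/\sqrt\ell$.
\end{theorem}

\begin{proof}
Let $m=s+1$ and $M=(\ell+1)/2$.
By adding redundant cuts we may assume that each tree has exactly $m$ leaves.
Let $p_i$ be the fraction of blue leaves of $T_i$, and order the trees so that $p_1\ge\dots\ge p_\ell$.

Evaluate $T_M$ first.
The trees evaluated so far always form an interval.
After a blue vote extend this interval by one tree to the left, and after a red vote by one tree to the right.
Stop as soon as one class has $M$ votes.
This procedure is a decision tree for the majority vote, and each of its leaves is determined by the leaves reached in the evaluated trees.

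Consider a blue leaf that is reached after $j$ red votes, where $0\le j<M$.
The evaluated trees are $T_1,\dots,T_{M+j}$.
The vote of $T_{M+j}$ was blue, since otherwise we would have moved further right or stopped with red.
Hence there are at most $m^{M+j}\,p\,\Pr[Y=j]$ such leaves, where $p=p_{M+j}$ and $Y$ is a sum of independent Bernoulli variables with means $1-p_i$ for $i<M+j$.
The mean $\mu$ and the variance $\sigma^2$ of $Y$ satisfy $p\mu\le\sigma^2\le\mu$.

We claim that $p\Pr[Y=j]\le\sqrt{2/j}$ for $j\ge1$.
If $\mu<j/2$, then Chebyshev's inequality gives $\Pr[Y=j]\le\min\{1,2/j\}$.
If $\mu\ge j/2$ and $p>0$, then Fourier inversion gives
\[
\Pr[Y=j]\le\frac1{2\pi}\int_{-\pi}^{\pi}\exp\bigl(-\sigma^2(1-\cos t)\bigr)\,dt\le\frac1\sigma\le\sqrt{\frac2{pj}},
\]
where we use $1-\cos t\ge2t^2/\pi^2$.
This proves the claim, and so $p\Pr[Y=j]\le2/\sqrt{j+1}$ for all $j\ge0$.

Substitute $i=M-1-j$ and note that $(M-i)(i+1)\ge M$.
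The number of blue leaves is then at most
\[
\sum_{i=0}^{M-1}\frac{2m^{\ell-i}}{\sqrt{M-i}}
\le\frac{2m^\ell}{\sqrt M}\sum_{i\ge0}\frac{\sqrt{i+1}}{2^i}
\le\frac{4\sqrt2\,m^\ell}{\sqrt M}\le\frac{8m^\ell}{\sqrt\ell}.
\]
The red leaves are counted symmetrically.
\end{proof}

For the lower bound we keep the ensemble of~\cite{KKSS} but use the whole grid as the data set.
We then apply the classical method of correlating with parity~\cite{BOH90}.

\begin{theorem}\label{thm:lower}
For all odd $\ell$ and $s$, some training data set is classified by $\ell$ trees of size $s$, but by no decision tree of size less than $(s+1)^\ell/\sqrt{2\ell}-1$.
\end{theorem}

\begin{proof}
Let $m=s+1$ and $M=(\ell+1)/2$.
Label $x\in[m]^\ell$ blue if most of its entries are even, and red otherwise.
The parity of one entry is computed by a tree of size $s$, which gives the ensemble.

Let $c(x)=1$ for blue and $c(x)=-1$ for red examples, and let $\psi(x)=(-1)^{x[1]+\dots+x[\ell]}$.
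In a tree that classifies the data, the examples in a leaf form a product of intervals.
On this product $c$ is constant and $\psi$ sums to $-1$, $0$, or $1$.
Grouping the examples by their number $j$ of odd entries, we see that the number of leaves is at least
\[
\Bigl|\sum_x c(x)\psi(x)\Bigr|
=2\Bigl(\frac m2\Bigr)^\ell\,\Bigl|\sum_{j<M}(-1)^j\binom\ell j\Bigr|
=\frac{m^\ell}{2^{\ell-1}}\binom{\ell-1}{M-1}\ge\frac{m^\ell}{\sqrt{2\ell}}.\qedhere
\]
\end{proof}

\section{A Matching Lower Bound for Witness Trees}

We now prove our main theorem.

\begin{theorem}\label{thm:main}
Assume SETH.
For all rationals $a,b\ge0$ and every $\varepsilon>0$, there are integers $s$ and $C$ such that neither \MTES\ nor \MMTES\ can be solved in
\[
S^{(1+a+b-\varepsilon)S}\cdot\poly
\]
time, even on instances with $S=s\ell$, $\delta\le CS^a$, and $D\le2S^b$.
\end{theorem}

The proof has two parts.
First, we construct examples that force each tree to compute the disjunction of its cuts, while almost every cut remains free to choose its feature, its threshold, and its tree.
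Second, we add examples that test these choices against the clauses of a formula.
Packing logarithmically many bits into one choice, and coloring a sparse instance to keep the tests apart, are familiar from other superexponential lower bounds~\cite{LMS18,CFG17}.

\subsection{Forcing the Shape of the Ensemble}

We define a training data set called the \emph{frame}.
Its parameters are integers $\theta\ge2$, $L\ge1$, $s\ge5$, $W\ge1$, $D\ge2$, and an even integer $K\ge4$.
Put
\[
M\coloneqq KL/2+\theta\qquad\text{and}\qquad\ell\coloneqq2M-1=KL+2\theta-1.
\]
There are $\ell$ \emph{slots}, one for each intended tree.
They are divided into $K$ \emph{pools} $P_1,\dots,P_K$ of $L$ slots each, and $2\theta-1$ \emph{reserve slots}.

Each pool $P_i$ has a feature $z_i$ with values in $\{0,1\}$, called its \emph{switch}.
All other features have values in $\{0,\dots,D-1\}$.
Let $X$ be the set of all points with such values.
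The features other than switches are partitioned into \emph{groups} of $W$ features, and each group has a set of \emph{permitted} slots.
\begin{itemize}
\item Each slot in a pool has three groups, and each reserve slot has $s$ groups. These are the \emph{anchors} of the slot, and only this slot is permitted for them.
\item Each pool has $(s-4)L$ \emph{free groups}. Their permitted slots are the slots of this pool.
\end{itemize}
There are $s\ell-KL$ groups in total.
Two groups are \emph{compatible} if no slot is permitted for both.
To \emph{raise} a group means to set all its features to $D-1$.

A \emph{mode} is a set $Z\subseteq[K]$ of size $K/2$.
A point is \emph{in mode} $Z$ if $z_i=1$ holds exactly for $i\in Z$.
The slots of the pools $P_i$ with $i\in Z$ are \emph{closed} in this mode, and all other slots are \emph{open}.
A group is open if its permitted slots are.
For a set $A$ of groups, let $e(Z,A)$ be the point in mode $Z$ in which the groups of $A$ are raised and all other groups are zero.

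The frame contains $e(Z,A)$ for each mode $Z$ and each set $A$ of $\theta-1$ or $\theta$ pairwise compatible open groups.
This example is blue if $|A|=\theta$ and red otherwise.

Next we describe the intended solutions.
A \emph{configuration} chooses for each group $g$ a permitted slot $\slot(g)$, a feature $\feat(g)\in g$, and a threshold $\thr(g)\in\{0,\dots,D-2\}$.
The group $g$ \emph{fires} on $x\in X$ if $x[\feat(g)]>\thr(g)$.
A slot fires if a group placed in it fires, or if it lies in a pool whose switch is $1$.
The configuration labels $x$ blue if at least $M$ slots fire, and red otherwise.
In each mode the $KL/2$ closed slots fire, which gives the following.

\begin{observation}\label{obs:vote}
Let $x\in X$ be in a mode in which all its nonzero groups are open.
A configuration labels $x$ blue if and only if the firing groups occupy at least $\theta$ distinct slots.
In particular, every configuration labels the frame correctly.
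\end{observation}

A \emph{chain} is a decision tree in which the right child of every cut is a blue leaf and the remaining leaf is red.
A configuration is realized by $\ell$ chains, one per slot.
The chain of a slot has one cut for each group placed there and, if the slot lies in a pool, one cut for the switch.
We call a configuration \emph{balanced} if it places exactly $s-4$ free groups in each slot of each pool.
Then every chain has size exactly $s$.

The switches are there so that every tree can store information.
On a frame example, about half of the trees must vote blue although only a few groups are raised.
Without switches, we would have to spend half of the trees on constant votes.
The difficulty is that each switch is meant to be cut $L$ times, and a solution could try to use these cuts elsewhere.
We show that it cannot.

\begin{lemma}\label{lem:rigid}
Suppose that an ensemble of $\ell$ trees with overall size at most $s\ell$ classifies the frame.
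Then its overall size is exactly $s\ell$, and some configuration agrees with it on all of $X$.
\end{lemma}

\begin{proof}
A \emph{test} for a group $g$ is a pair $(Z,B)$ such that $e(Z,B)$ is a red and $e(Z,B\cup\{g\})$ is a blue example of the frame.
For any two groups there is a mode in which both are open, because $K\ge4$.
There are also $\theta-1$ reserve slots permitted for neither of them, because $2\theta-3\ge\theta-1$.
Taking anchors of such slots shows that every group has a test.
Hence the ensemble has at least one cut in each group.

Call $g$ \emph{single} if the ensemble has exactly one cut in $g$, and let $T(g)$ be the tree containing that cut.
All other trees vote equally on the two examples of a test $(Z,B)$ for $g$.
Therefore:
\begin{itemize}
\item[$(*)$] Both examples reach the cut of $g$. There $e(Z,B)$ goes left and $e(Z,B\cup\{g\})$ goes right. The tree $T(g)$ votes red on the former and blue on the latter. Exactly $M$ trees vote red on $e(Z,B)$.
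\end{itemize}
In particular, the threshold of this cut lies in $[0,D-1)$.

\emph{Step 1: Compatible single groups are cut in different trees.}
Suppose that $g$ and $g'$ are compatible and single, and that $T(g)=T(g')$.
Choose a blue frame example $e(Z,A)$ with $g,g'\in A$.
By $(*)$, it reaches both cuts and goes right at both.
So one of the cuts, say that of $g$, lies in the right subtree of the other.
Now choose a test $(Z,B)$ for $g$ with $g'\notin B$.
The example $e(Z,B)$ cannot go right at the cut of $g'$.
Thus it does not reach the cut of $g$, contradicting $(*)$.

\emph{Step 2: All groups are single.}
Call a slot $q$ \emph{good} if it has a single anchor, and \emph{bad} otherwise.
For good $q$, fix a single anchor $g_q$ and put $T_q\coloneqq T(g_q)$.
These trees are distinct by Step~1.
Let $u$ be the number of bad slots and $y$ the number of cuts in switches.
Each of the $s\ell-KL$ groups is cut, and a bad slot has at least three anchors that are cut more than once.
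Hence
\begin{equation}\label{eq:budget}
3u+y\le KL.
\end{equation}

Fix a set $B$ consisting of one anchor from each of $\theta-1$ reserve slots.
For a mode $Z$, let $e_Z\coloneqq e(Z,B)$, and let $O_Z$ be the set of open slots other than those of $B$.
Then $|O_Z|=KL/2+\theta=M$.
For each good $q\in O_Z$, the pair $(Z,B)$ is a test for $g_q$, so $T_q$ votes red on $e_Z$.
There is at least one such $q$, since $u\le KL/3<M$.
By $(*)$, exactly $M$ trees vote red on $e_Z$.
So the number of further trees that vote red on $e_Z$ equals the number of bad slots in $O_Z$.
The closed slots are disjoint from $O_Z$.
It follows that at least $KL/2-u$ closed slots $q$ are good and have $T_q$ voting blue on $e_Z$.

These slots belong to $O_{\bar Z}$ for the complementary mode $\bar Z=[K]\setminus Z$, so their trees vote red on $e_{\bar Z}$.
Since $e_Z$ and $e_{\bar Z}$ differ only in the switches, each of these trees cuts a switch.
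Exchanging $Z$ and $\bar Z$ gives at least $KL/2-u$ further trees that cut a switch.
Thus $y\ge KL-2u$.
With~\eqref{eq:budget}, we obtain $u=0$ and $y=KL$.

The budget is now used up, so the overall size is $s\ell$ and every group is single.
The trees $T_q$ are all the trees of the ensemble.
For a reserve slot $q$, the tree $T_q$ cuts no switch.
For $q\in P_i$ it has exactly one cut in a switch, and for every mode $Z$,
\begin{equation}\label{eq:switch}
T_q\text{ votes blue on }e_Z\iff i\in Z.
\end{equation}

\emph{Step 3: Each tree is the intended chain.}
If a slot $q$ is not permitted for a group $g$, then $g$ and $g_q$ are compatible.
By Step~1, each group is therefore cut in the tree of a permitted slot.

Let $q\in P_i$.
The groups cut in $T_q$ are zero in every $e_Z$.
So the vote of $T_q$ on $e_Z$ depends only on the switch $z_j$ that $T_q$ cuts.
If $j\ne i$, there are two modes that contain $j$ and of which exactly one contains $i$, contradicting~\eqref{eq:switch}.
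Hence $j=i$.
By~\eqref{eq:switch} again, the threshold of this cut lies in $[0,1)$ and $e_Z$ reaches it.
Since $e_Z$ cannot go right at any other cut of $T_q$, the switch is cut on the leftmost path.

Now let $q$ be any slot and $g$ a group cut in $T_q$.
Choose a test $(Z,B')$ for $g$ in which $B'$ consists of anchors of reserve slots.
These slots differ from $q$, and $q$ is open.
Thus $e(Z,B')$ is zero in every feature cut in $T_q$, and it follows the leftmost path.
By $(*)$, this path contains the cut of $g$ and ends in a red leaf.

All cuts of $T_q$ thus lie on the leftmost path, so their right children are leaves.
These leaves are blue by $(*)$ and~\eqref{eq:switch}.
Rounding down the thresholds yields the configuration.
\end{proof}

\subsection{Storing a Truth Assignment in the Cuts}

In the next lemma, a cut stores $\alpha$ bits in its feature, roughly $(1-1/r)\beta$ bits in its threshold, and $\gamma$ bits in its slot.

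\begin{lemma}\label{lem:reduction}
Fix integers $k\ge3$ and $r\ge1$ and an even $\chi\ge2k$.
Let $\theta=\max\{k+1,r\}$ and $K=\chi r$.
Given integers $s\ge5$, $\alpha,\beta,\gamma\ge0$, and $L>2^\gamma$, put
\[
\ell=KL+2\theta-1\qquad\text{and}\qquad
p=r(\alpha+\gamma)+\max\{0,(r-1)\beta-\lceil\log r\rceil\}.
\]
Let $F$ be a $(k,\chi)$-formula whose number of variables satisfies
\begin{equation}\label{eq:capacity}
N\le\chi(s-4)(L-2^\gamma)\,p.
\end{equation}
Then we can compute at most $(L+1)^{K2^\gamma}$ training data sets such that:
\begin{enumerate}
\item[(i)] Each of them has $D\le2^\beta+1$ and $\delta\le(2\theta-1+kr)2^\alpha+K$. It is computed in $O((NsL2^{\alpha+\beta})^c)$ time, where $c$ depends only on $k$ and $r$.
\item[(ii)] If $F$ is satisfiable, then one of them is classified by $\ell$ trees of size $s$ each.
\item[(iii)] If one of them is classified by $\ell$ trees of overall size at most $s\ell$, then $F$ is satisfiable.
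\end{enumerate}
\end{lemma}

By (ii) and (iii), this is a reduction to both \MTES\ and \MMTES.

\begin{proof}
\emph{Construction:}
Start from the frame with $W=2^\alpha$ and $D=2^\beta+1$.
Give each color $r$ pools of its own.
For each color form $(s-4)(L-2^\gamma)$ disjoint \emph{blocks}, where a block $(g_1,\dots,g_r)$ has one free group from each of these pools.

Among the vectors in $\{0,\dots,D-2\}^r$, let $\sigma$ be a most frequent sum of entries, and let $H$ be the set of vectors with this sum.
There are at most $r2^\beta$ possible sums, so $|H|\ge\max\{1,2^{(r-1)\beta}/r\}$.
The set $H$ is an antichain, which lets one-sided comparisons test equality in $H$.
Sets of equal size play the same role in~\cite{CDL16}.

A \emph{code} assigns a string in $\{0,1\}^\gamma$ to each slot of each pool.
We produce one data set for each code whose strings are sorted within each pool.
Such a code is determined by how often each string occurs in each pool, so there are at most $(L+1)^{K2^\gamma}$ of them.
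Fix one.

Each block $(g_1,\dots,g_r)$ has the following \emph{registers}, whose values are decoded into bit strings.
\begin{itemize}
\item The \emph{slot register} of $g_j$ has value $\slot(g_j)$. It is decoded by the code.
\item The \emph{feature register} of $g_j$ has value $\feat(g_j)$. It is decoded by a fixed bijection from $g_j$ to $\{0,1\}^\alpha$.
\item The \emph{threshold register} has value $(\thr(g_1),\dots,\thr(g_r))$, which we will force into $H$. It is decoded by a fixed surjection from $H$ to $\{0,1\}^{\lfloor\log|H|\rfloor}$.
\end{itemize}
A block thus holds at least $p$ bits.
By~\eqref{eq:capacity}, we can give each variable its own bit in a block of its color.

We add two types of examples.
In each, all groups not mentioned are zero, and the raised anchors belong to distinct slots.
The mentioned groups involve at most $kr\le K/2$ pools, and we put the example in a mode in which they are all open.

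\emph{Level examples.}
For each block $(g_1,\dots,g_r)$ and each $v\in\{0,\dots,D-2\}^r\setminus H$, add one example.
\begin{itemize}
\item If $\sum_jv_j>\sigma$, set all features of each $g_j$ to $v_j$ and raise $\theta-1$ anchors of reserve slots. This example is blue.
\item If $\sum_jv_j<\sigma$, set all features of each $g_j$ to $v_j+1$ and raise $\theta-r$ anchors of reserve slots. This example is red.
\end{itemize}

\emph{Clause examples.}
The variables of a clause are held by at most $k$ registers, in blocks of distinct colors.
Consider each choice of values for these registers, with threshold values in $H$, whose decoding falsifies the clause.
For this choice add one blue example, built by treating each of the registers as follows.
\begin{itemize}
\item For the slot register of $g$ with value $q$, raise $g$ and one anchor of $q$.
\item For the feature register of $g$ with value $f$, set $f$ to $0$ and all other features of $g$ to $D-1$.
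\item For the threshold register of $(g_1,\dots,g_r)$ with value $v$, set all features of each $g_j$ to $v_j$.
\end{itemize}
This raises at most $k\le\theta-1$ anchors.
Raise further anchors of reserve slots until exactly $\theta-1$ anchors are raised.

If some point has received both labels, discard the data set.

A blue example has at most $\theta-1+kr$ nonzero groups and a red example at most $\theta$.
Together with the $K$ switches, this gives the bound on $\delta$.
There are $O((s\ell)^\theta)$ frame examples, at most $s\ell D^r$ level examples, and at most $(L+W+D^r)^k$ examples for each of the $O(N^k)$ distinct clauses.
This proves (i).

\emph{Correctness:}
We first use Observation~\ref{obs:vote} to determine when a configuration labels the new examples correctly.

Let $h$ be the value of the threshold register of a block.
The blue level example for $v$ is labeled correctly if and only if some $g_j$ fires, that is, $h_j<v_j$ for some $j$.
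The groups $g_j$ lie in distinct pools.
So the red level example for $v$ is labeled correctly if and only if some $g_j$ does not fire, that is, $h_j>v_j$ for some $j$.
If $h\in H$, then all these conditions hold, by comparing sums.
If $h\notin H$, then the condition for $v=h$ fails.
Hence the level examples are labeled correctly if and only if all threshold registers have values in $H$.

Assume that this is so, and consider a clause example.
Its raised anchors occupy $\theta-1$ slots.
It is therefore labeled blue if and only if a free group fires outside these slots.
Different registers of the clause use different pools, so we can examine them separately.
\begin{itemize}
\item For a slot register, $g$ fires, and the only raised anchor in its pool is that of $q$. It occupies a new slot if and only if $\slot(g)\ne q$.
\item For a feature register, no anchor in the pool of $g$ is raised, and $g$ fires if and only if $\feat(g)\ne f$.
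\item For a threshold register, no anchor in the pools of the block is raised. Some $g_j$ fires if and only if $h_j<v_j$ for some $j$. As $h$ and $v$ have the same sum, this means $h\ne v$.
\end{itemize}
So the example is labeled correctly unless all its registers have the values for which it was built.
Altogether, a configuration labels all examples correctly if and only if its threshold registers lie in $H$ and the decoded assignment satisfies $F$.
With Lemma~\ref{lem:rigid}, this proves (iii).

For (ii), take a satisfying assignment and set the unused bits arbitrarily.
Choose the features and thresholds of the groups in blocks accordingly, and those of the other groups arbitrarily.
It remains to find a code and a balanced placement.
In a given pool, let $n_w$ be the number of groups in blocks whose slot register must decode to the string $w$.
Then
\[
\sum_{w\in\{0,1\}^\gamma}\Bigl\lceil\frac{n_w}{s-4}\Bigr\rceil\le(L-2^\gamma)+2^\gamma=L.
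\]
Hence some sorted code gives, in every pool, at least $\lceil n_w/(s-4)\rceil$ slots to each $w$.
Place the groups of the blocks in slots with the required strings, at most $s-4$ per slot.
Fill the remaining places with the free groups outside the blocks.
The resulting configuration is balanced and labels all examples for this code correctly.
In particular, this data set was not discarded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\varepsilon<1$.
Let $\rho=1+a+b$ and $\eta=\varepsilon/(4\rho)$, and take $k$ and $\chi$ from Lemma~\ref{lem:sat}.
Put $r=\lceil1/\eta\rceil$ and $s=\lceil4/\eta\rceil$.
With $\theta$ and $K$ as in Lemma~\ref{lem:reduction}, put $C=2\theta-1+kr+K$.
For $L\ge16$ let
\[
\alpha=\lfloor a\log L\rfloor,\qquad\beta=\lfloor b\log L\rfloor,\qquad\gamma=\lfloor\log(L/\log^2L)\rfloor.
\]
As $L$ grows, $S=s\ell=(1+o(1))s\chi rL$ and $p\ge(r-1-o(1))\rho\log L$.
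So the right-hand side of~\eqref{eq:capacity} is at least $((1-\eta)^2-o(1))\,\rho S\log S$.

Given a $(k,\chi)$-formula with $N$ variables, choose the least $L\ge16$ that satisfies~\eqref{eq:capacity}.
For large $N$ the inequality fails for $L-1$, and hence
\[
N\ge\bigl((1-\eta)^2-o(1)\bigr)\,\rho S\log S.
\]
Lemma~\ref{lem:reduction} yields $2^{o(N)}$ instances, each computed in $N^{O(1)}$ time.
They satisfy $\delta\le CS^a$ and $D\le2S^b$.

Suppose that either problem has an algorithm with the stated running time.
Since $1-4\eta\le(1-\eta)^4$, we have
\[
S^{(\rho-\varepsilon)S}=2^{(1-4\eta)\rho S\log S}\le2^{((1-\eta)^2+o(1))N}.
\]
Running the algorithm on all instances thus decides satisfiability in $O(2^{(1-\eta)N})$ time, contradicting Lemma~\ref{lem:sat}.
\end{proof}

\begin{corollary}\label{cor:main}
Assume SETH.
If \MTES\ or \MMTES\ can be solved in $(c\,\delta^xD^yS^z)^S\cdot\poly$ time for constants $c,x,y,z\ge0$, then $x,y,z\ge1$.
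\end{corollary}

\begin{proof}
On the instances of Theorem~\ref{thm:main}, this running time is $S^{(ax+by+z+o(1))S}\cdot\poly$.
Hence $ax+by+z\ge a+b+1$ for all rationals $a,b\ge0$.
Now take $a=b=0$, or let one of $a$ and $b$ tend to infinity.
\end{proof}

\section{Extensions}

Other choices of the parameters isolate the factors $S^S$ and $D^S$.
The frame alone gives a lower bound for enumeration.

\subsection{Binary Features and Small Trees}

For fixed $\delta$, $D$, and $s$, the witness-tree algorithm takes $2^{O(\ell)}\ell^{s\ell}\cdot\poly$ time.
The second part of the next theorem shows that the coefficient $s$ in this exponent cannot be lowered by more than four.

\begin{theorem}\label{thm:binary}
The following holds for both \MTES\ and \MMTES.
\begin{enumerate}
\item[(i)] Under ETH, there is no $2^{o(S\log S)}\cdot\poly$-time algorithm, even if $D=2$, $\delta\le20$, and $S=5\ell$.
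\item[(ii)] Under SETH, for all $s\ge5$ and $\varepsilon>0$ there is a $C$ such that there is no $\ell^{(s-4-\varepsilon)\ell}\cdot\poly$-time algorithm, even if $D=2$, $\delta\le C$, and $S=s\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:reduction} with $r=1$ and $\alpha=\beta=0$, and choose $\gamma$ and $L$ as in the proof of Theorem~\ref{thm:main}.
We obtain $2^{o(N)}$ instances of polynomial size with $D=2$ and $\delta\le3k+1+\chi$.
Since $p=\gamma$, we have $N\ge(s-4-o(1))\,\ell\log\ell$.
For (i), use Lemma~\ref{lem:sat} with $k=3$ and $\chi=10$, and take $s=5$.
For (ii), assume $\varepsilon<1$ and use Lemma~\ref{lem:sat} with $\eta=\varepsilon/(2s-8)$.
The stated running time would then decide satisfiability in $2^{(1-2\eta+o(1))N}$ time.
\end{proof}

\subsection{Large Domains and Few Trees}

Komusiewicz et al.~\cite{KKSS} ask whether $D$ can be dropped from the parameter, as it can for single trees~\cite{EOPS}.
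Under SETH, not even a constant fraction of its exponent can be saved.

\begin{theorem}\label{thm:domain}
Assume SETH.
For every $\varepsilon>0$ there are integers $\ell$ and $C$ such that neither \MTES\ nor \MMTES\ can be solved in $f(S)\cdot D^{(1-\varepsilon)S}\cdot\poly$ time for any function $f$, even with $\ell$ trees and $\delta\le C$.
\end{theorem}

\begin{proof}
Assume $\varepsilon<1$, let $\eta=\varepsilon/10$, and take $k$ and $\chi$ from Lemma~\ref{lem:sat}.
We apply Lemma~\ref{lem:reduction} with $r=\lceil1/\eta\rceil$, $\alpha=\gamma=0$, and a constant $L$ so large that $K(L-1)\ge(1-\eta)\ell$.
This fixes $\ell$, and it bounds $\delta$ and the number of instances by constants.

Suppose that the algorithm exists.
Both the construction time and the polynomial factor of the algorithm are $O((Ns2^\beta)^{c'})$, for some $c'$ independent of $s$.
Fix $s\ge4/\eta$ so large that $c'\le\varepsilon S/2$.
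Choose the least $\beta$ that satisfies~\eqref{eq:capacity}.
Since $\chi(r-1)(L-1)(s-4)\ge(1-\eta)^3S$, we get $(1-\eta)^3S\beta\le N+O(1)$.
As $S$ is now a constant, the total running time is
\[
2^{(1-\varepsilon/2)S\beta}N^{O(1)}\le2^{(1-\eta)^5S\beta}N^{O(1)}\le2^{(1-\eta)^2N}N^{O(1)}.
\]
This contradicts Lemma~\ref{lem:sat}.
\end{proof}

\subsection{Enumeration}

Witness trees have also been proposed for listing all optimal ensembles~\cite{KKSS}.
For this task no hypothesis is needed, even if ensembles that compute the same function are listed only once.

\begin{proposition}\label{prop:enum}
For all $a,b\ge0$ and $\varepsilon>0$, there are instances of \MTES\ with arbitrarily large minimum overall size $S$, with $\delta\le7S^a$ and $D\le2S^b$, whose minimum-size ensembles compute at least $S^{(1+a+b-\varepsilon)S}$ different functions.
These functions differ already on points whose feature values all occur in the data.
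\end{proposition}

\begin{proof}
Take the frame with $\theta=2$, $K=4$, $W=\lfloor L^a\rfloor$, and $D=\lfloor L^b\rfloor+1$.
To make all values occur, add for each group $g$ and each $v\in[D-2]$ a red example.
In it, $g$ is open, all features of $g$ equal $v$, and all other groups are zero.
Then $\delta\le3W+4$.
By Observation~\ref{obs:vote} and Lemma~\ref{lem:rigid}, every configuration gives an ensemble of the minimum size $S=s(4L+3)$.

A configuration can be recovered from its function on $X$.
Work in a mode in which $g$ is open.
Raise a reserve anchor compatible with $g$ and set one feature $f\in g$ to $v$.
This point is blue if and only if $f=\feat(g)$ and $v>\thr(g)$.
Next, if $g$ is free, raise only $g$ and an anchor of a permitted slot $q$.
This point is red if and only if $\slot(g)=q$.

Counting the choices of the free groups, there are at least
\[
\bigl(W(D-1)L\bigr)^{4(s-4)L}=S^{(1-4/s-o(1))(1+a+b)S}
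\]
configurations as $L$ grows.
It remains to choose $s$ large enough.
\end{proof}

\section{Outlook}

Under SETH, our results determine the base $\delta DS$ up to a power $1-o(1)$.
They leave room for savings of the form $S^{o(S)}$, for example by a factor of $(\log S)^S$, and such savings could matter in practice.

The number of trees in our reductions grows at least with the clause width.
The optimal base for a small fixed number of trees, such as three, is thus not determined by our results.
It would also be interesting to know the least $\delta$ for which a factor $S^{\Omega(S)}$ is needed on binary data.

Finally, the witness-tree approach also handles misclassifications~\cite{KKSS} and ensembles of decision sets and decision lists~\cite{OPRS}.
Matching lower bounds in these settings would call for new versions of Lemma~\ref{lem:rigid}.

\end{document}
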